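# A sharp limit, under the LWE assumption, to efficient approximations of the information carried by a non-linear two layer network

Claude

*Autonomous unpublished manuscript*

PACS: 05.20; 87.30; 89.70

Keywords: Mutual information, Perturbation theory, Computational lower bounds, Learning with errors

## Abstract

We ask how accurately one can compute the mutual information of a two layer network with Gaussian inputs, when the mean square of the non-linear term is $\epsilon^2$ times the variance of the output noise. The first order formula of Korutcheva, Del Prete and Nadal has an error of at most $\epsilon^2/2$ per unit, and this bound is asymptotically attained as $\epsilon\to0$. A formula containing only second moments lowers the error to $\frac14\ln(1+\epsilon^2)$. Under the learning with errors (LWE) assumption, we prove that for each fixed $\epsilon$ no polynomial time algorithm guarantees a smaller constant. The hard networks have a smooth, local, non-monotonic transfer function which does not depend on their size. In the worst case, and for small $\epsilon$, the first order formula can therefore be improved by a factor of two and no more. For non local cubic non-linearities we prove, under the same assumption, that no polynomial time algorithm guarantees an error $O(\epsilon^{2+\alpha})$ per unit, for any $\alpha>0$.

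## 1. Introduction

The aim of this work is to find how accurately one can compute the information carried by a noisy, non-linear two layer network whose couplings are known.

Korutcheva, Del Prete and Nadal [1] computed this information to first order, supposing that the non-linear term is small compared with the output noise. They treated a generic non-linear term, and then local and non local cubic terms. Diagrammatic rules for all orders were given in [2]. Neither paper bounds the remainder.

We measure their hypothesis by the ratio $\epsilon^2$ between the mean square of the non-linear term and the noise variance. One might expect each further order to gain a power of $\epsilon$. For guarantees that hold for all sizes and couplings, we find instead the following.

1. The first order formula has an error of at most $\epsilon^2/2$ per unit.
2. A formula built from second moments has an error of at most $\frac14\ln(1+\epsilon^2)$ per unit.
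3. Under the LWE assumption of lattice cryptography [3], no polynomial time algorithm improves this constant. This holds even for a fixed smooth local transfer function, which in our construction oscillates.
4. Under the same assumption, no polynomial time algorithm improves the exponent 2 for the non local cubic non-linearities of [1].

The first two statements are elementary. The second uses the Bussgang decomposition [4] and the Gaussian lower bound on the information, both well known [5, 6]. The last two statements are the main results.

For random couplings and a fixed transfer function, the information is known in the large size limit [7, 8]. These formulas do not apply to an arbitrary given matrix. On the negative side, entropy estimation is known to be hard, under complexity assumptions, for Boolean circuits [9], for cubic maps over $\mathbb F_2$ [10], and for circuits of constant depth [11]. It is also hard to *learn* the unknown weights of a periodic neuron or of a shallow network [12, 13]. Here the weights are known, the channel is analogue, the non-linearity may lie far below the noise, and the lower bound meets an upper bound exactly. We know of no earlier threshold of this kind for the information of such a network.

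We borrow two ideas from cryptography. One is the lossy matrix of Goldwasser, Kalai, Peikert and Vaikuntanathan [14] (see also [15]). The other is the randomization of a long product by factors of degree three, due to Kilian [16] and to Ishai and Kushilevitz [17]. Both have to be adapted to real Gaussian variables observed in noise.

Section 2 defines the model, and Section 3 gives the two upper bounds. Section 4 studies an auxiliary channel with a periodic response. Section 5 derives the sharp lower bound for a local non-linearity, and Section 6 treats the cubic case. We close with the limits of the results.

## 2. The network model

We use the model of [1]. The $N$ inputs $x$ are centred Gaussian variables with covariance matrix $C$. The input noise $\nu$ and the output noise $z$ are independent white Gaussian vectors, with variances $b_0\ge0$ and $b>0$. The $N$ outputs are

$$V=h+g(h)+z,\qquad h=J(x+\nu).\tag{1}$$

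We set $A=JCJ^T+b_0JJ^T$ and $B=b_0JJ^T$. A scalar in place of a matrix stands for a multiple of the identity. The non-linearity is *local* if $g_i$ depends only on $h_i$. Its strength $\epsilon$ is defined by

$$\epsilon^2=\frac{\langle|g(h)|^2\rangle}{Nb}.\tag{2}$$

The quantity to be computed is $I=H(V)-\langle H(V|x)\rangle_x$, in nats. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence.

A network is specified by rational parameters. We call a randomized algorithm *efficient* if its running time is polynomial in $N$ and in the numerators and denominators of these parameters. Every polynomial time algorithm is efficient in this sense.

An algorithm *computes $I$ within* a given error on a class of networks if it meets that error with probability at least $2/3$ on each network of the class. Taking the median of repeated runs raises this probability to $1-o(1)$.

## 3. The Mutual Information

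### 3.1 Three general estimates

Let $U$ and $U'$ be square integrable vectors of $\mathbb R^N$, jointly distributed with an arbitrary input $x$. Let $z$ be independent noise of unit variance. Put $\mathcal I[U]=I(x;U+z)$ and $\Delta^2=\langle|U-U'|^2\rangle$.

First, the convexity of the divergence gives

$$D(P_{U+z}\|P_{U'+z})\le\Delta^2/2.\tag{3}$$

Second, we need a continuity estimate of the type studied in [18]. Let $p$ be the density of $U+z$. The gradient of $-\ln p$ at $v$ is $\langle z\,|\,U+z=v\rangle$, whose mean square is at most $N$. The Hessian is $1-\mathrm{Cov}(z\,|\,U+z=v)\le1$. Gibbs' inequality and Taylor's formula give

$$H(U'+z)\le-\langle\ln p(U'+z)\rangle\le H(U+z)+\sqrt N\Delta+\Delta^2/2.$$

The same argument applies with $U$ and $U'$ exchanged, and also at fixed $x$. Averaging over $x$, we obtain

$$|\mathcal I[U]-\mathcal I[U']|\le2\sqrt N\Delta+\Delta^2.\tag{4}$$

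Third, let $\Lambda$ be a discrete function of $x$, and attach any distribution $Q_\Lambda$ to each of its values. Then, for any output $Y$,

$$I(x;Y)\le H(\Lambda)+\langle D(P_{Y|x}\|Q_\Lambda)\rangle.\tag{5}$$

Indeed $I(x;Y)=I(\Lambda;Y)+I(x;Y|\Lambda)$, and the last term equals $\langle D(P_{Y|x}\|Q_\Lambda)\rangle-\langle D(P_{Y|\Lambda}\|Q_\Lambda)\rangle$.

### 3.2 Remainder of the first order formula

The formula of [1] is

$$I_1=\frac12\ln\frac{\det(A+b)}{\det(B+b)}+\langle g^T(A+b)^{-1}h\rangle-\langle g^T(B+b)^{-1}J\nu\rangle.\tag{6}$$

Let $P_0$ and $H_0$ refer to the linear network, $g=0$. Call $D_V$ and $D_{xV}$ the divergences of the true laws of $V$ and of $(x,V)$ from their laws under $P_0$. Since $\ln P_0$ is quadratic, the output entropy and the equivocation are exactly

$$H(V)=H_0(V)+\langle g^T(A+b)^{-1}h\rangle+\tfrac12\langle g^T(A+b)^{-1}g\rangle-D_V,$$

$$\langle H(V|x)\rangle_x=\langle H_0(V|x)\rangle_x+\langle g^T(B+b)^{-1}J\nu\rangle+\tfrac12\langle g^T(B+b)^{-1}g\rangle-D_{xV}.$$

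Subtracting, we find

$$I-I_1=(D_{xV}-D_V)-\tfrac12\big\langle g^T[(B+b)^{-1}-(A+b)^{-1}]g\big\rangle.\tag{7}$$

The divergence for the triple $(x,\nu,V)$ is $\langle|g|^2\rangle/2b=N\epsilon^2/2$. Hence $0\le D_V\le D_{xV}\le N\epsilon^2/2$. The matrix in square brackets lies between $0$ and $1/b$, because $A\ge B\ge0$. Thus (7) is a difference of two numbers in $[0,N\epsilon^2/2]$.

The local cubic term shows that the constant cannot be lowered. Take $C=b=1$, $b_0=0$, $J=\sqrt a$ and $g_i=-g_0h_i^3$, with $15g_0^2a^3=\epsilon^2$. As $a\to0$ we have $I_1\to0$. By (4), $I/N$ tends to the information of the scalar channel $-\epsilon x^3/\sqrt{15}+z$. This is $\epsilon^2/2+o(\epsilon^2)$, as it is for any signal of unit variance multiplied by $\epsilon$ ([19], Lemma 1).

**Result 1.** *Every network (1) satisfies $|I-I_1|\le N\epsilon^2/2$. The constant $1/2$ is optimal as $\epsilon\to0$.*

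### 3.3 Resummation of the second moments

Write $h+g(h)=\langle g\rangle+Mh+r$, where $Mh$ is the linear regression on $h$. The residual $r$ is a centred function of $h$, uncorrelated with $h$. It is also uncorrelated with $x$ and $\nu$, since their conditional means given $h$ are linear. Let $R=\langle rr^T\rangle$, so that $\mathrm{Tr}\,R\le Nb\epsilon^2$.

We repeat the previous calculation with a different reference network, $\langle g\rangle+Mh+z'$, where $z'$ is independent Gaussian noise of covariance $R+b$. It gives $(x,V)$ the correct first and second moments. Its information is

$$I_G=\frac12\ln\frac{\det(MAM^T+R+b)}{\det(MBM^T+R+b)}.$$

Since the moments agree, only the divergences remain, and $I-I_G=D_{xV}-D_V$. The divergence for the triple is now

$$\big\langle D\big(\mathcal N(r,b)\,\|\,\mathcal N(0,R+b)\big)\big\rangle=\tfrac12\ln\det(1+R/b)\le\tfrac N2\ln(1+\epsilon^2),$$

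where the last step uses the concavity of the logarithm. Thus $I$ lies between $I_G$ and $I_G+\frac12\ln\det(1+R/b)$. We take the midpoint.

**Result 2.** *Every network (1) satisfies*

$$|I-I_*|\le\frac N4\ln(1+\epsilon^2),\qquad I_*=I_G+\frac14\ln\det(1+R/b).\tag{8}$$

The three matrices in $I_*$ are the covariance of $V$ and the covariances of its residuals after regression on $x$ and on $(x,\nu)$. All three are at least $b$, so their log-determinants are stable under small errors.

For a cubic $g$ they are given by Wick's theorem. For a bounded $g$ that can be evaluated in polynomial time, they can be estimated by sampling. In both cases $I_*$ is computed efficiently to any inverse polynomial accuracy.

## 4. A channel with a periodic response

### 4.1 Two ensembles of couplings

We first state the assumption. Let $\ell\to\infty$, and let $N$ and a prime $q\ge\ell$ be efficiently computable and bounded by a power of $\ell$. Draw $F\in\mathbb Z_q^{N\times\ell}$ and $s\in\mathbb Z_q^\ell$ uniformly. Let $e\in\mathbb Z^N$ have independent entries, obtained by rounding centred Gaussians of variance $\ell$.

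**LWE assumption.** *For every such choice of $N$ and $q$, no randomized polynomial time algorithm distinguishes $(F,\,Fs+e\bmod q)$ from a uniform pair with inverse polynomial advantage.*

The advantage is the difference between the acceptance probabilities in the two cases. Regev ([3], Theorem 1.1 and Section 4) proved that such a distinguisher would give a polynomial time quantum algorithm which approximates the length of the shortest vector of any lattice within a polynomial factor.

Now fix a non-zero odd real trigonometric polynomial $\varphi$ of period 1. Let $\gamma_\theta(v)$ be the Gaussian density of mean $\varphi(\theta)$ and unit variance, and let $Q=\int_0^1\gamma_\theta\,d\theta$. Define

$$d(\theta)=D(\gamma_\theta\|Q),\qquad k(\theta,\theta')=\int\frac{\gamma_\theta\gamma_{\theta'}}{Q}\,dv,\qquad c_\varphi=\int_0^1d(\theta)\,d\theta.$$

The number $c_\varphi>0$ is the information that $\varphi(\theta)+z$ carries about a uniform phase $\theta$. Since $\varphi$ is bounded, the non-negative periodic functions $d$ and $k$ are continuous. Moreover $\iint k=1$. Fix an integer $\mu\ge1$ with $k\le e^\mu$.

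Given a margin $0<\delta<c_\varphi/2$, fix an integer $K\ge6$ with $8\mu/K<\delta/2$. Set

$$n=K\ell,\qquad N=\Big\lfloor\frac{Kn\ln n}{2\mu}\Big\rfloor,\qquad n^{K+5}\le q\le2n^{K+5},\quad q\text{ prime}.\tag{9}$$

All limits below are for $n\to\infty$ at fixed $\varphi$, $\delta$ and $K$.

We consider two ensembles of matrices $W\in\{0,\dots,q-1\}^{N\times n}$.

- In the *uniform* ensemble the entries are independent and uniform.
- In the *lossy* ensemble [14], $W\equiv FS+E\pmod q$. The columns of $S$ and $E$ are independent copies of $s$ and $e$.

Under LWE, no polynomial time test separates these ensembles with a constant advantage. To see this, place the vector of an LWE instance in a random column. Fill the earlier columns with fresh vectors $Fs+e$ and the later ones with uniform vectors. The test then solves the instance with $1/n$ times its advantage.

Let $x=(x_0,x')$ be standard Gaussian in $\mathbb R\times\mathbb R^n$, and let $\mathbf 1=(1,\dots,1)$. Define the $N$ phases

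$$\theta=\theta_0\mathbf 1+Wy/q,\qquad y=n^{K+1}\rho\,x'.\tag{10}$$

We shall use two choices:

$$\text{(a)}\ \ \rho=x_0^2,\ \ \theta_0=q^3x_0^3;\qquad\qquad\text{(b)}\ \ \rho=1/x_0,\ \ \theta_0=0.$$

In both cases the events $|\rho|\ge1/n$ and $|y|_\infty\le n^{K+2}$ have probability $1-o(1)$. The auxiliary channel is $Y=\varphi(\theta)+z$, with $\varphi$ applied to each component. Its information is $I_W=\mathcal I[\varphi(\theta)]$.

### 4.2 Information for uniform couplings

We use the second moment method. Since $I_W=H(Y)-H(z)$, conditioning on $x_0$ can only lower the information. Fix $x_0$ with $|\rho|\ge1/n$. The components of $y$ are then independent Gaussians of standard deviation at least $n^K$.

Let $y'$ be an independent copy of $y$, with phases $\theta'$. Jensen's inequality gives

$$I(y;Y)=\sum_i\langle d(\theta_i)\rangle-D(P_Y\|Q^{\otimes N})\ge\sum_i\langle d(\theta_i)\rangle-\ln\Big\langle\prod_ik(\theta_i,\theta_i')\Big\rangle_{y,y'}.$$

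Denote by a bar the average over $W$. The rows are independent, so a second use of Jensen's inequality gives

$$\overline{I(y;Y)}\ge N\Big\langle\overline{d(\theta_1)}\Big\rangle-\ln\Big\langle\Big(\overline{k(\theta_1,\theta_1')}\Big)^N\Big\rangle.\tag{11}$$

Fix $\tau>0$. By Fejér's theorem, $d$ and $k$ are uniformly within $\tau$ of trigonometric polynomials with the same means. Let $p$ bound their degrees. For integers $(j,j')\ne(0,0)$ with $|j|,|j'|\le p$, put $u=jy+j'y'$. Summing a geometric series, we find

$$\Big|\overline{e^{2\pi\mathrm i(j\theta_1+j'\theta_1')}}\Big|=\prod_{l=1}^n\Big|\frac1q\sum_{a=0}^{q-1}e^{2\pi\mathrm iau_l/q}\Big|\le\prod_{l=1}^n\min\Big(1,\frac1{2\,\mathrm{dist}(u_l,q\mathbb Z)}\Big).\tag{12}$$

Call $(y,y')$ *bad* if, for some such $(j,j')$, all the $u_l$ lie within distance $n$ of $q\mathbb Z$. For the other pairs (12) is at most $1/(2n)$. For these pairs, and for large $n$, it follows that

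$$\overline{d(\theta_1)}\ge c_\varphi-2\tau,\qquad\overline{k(\theta_1,\theta_1')}\le1+2\tau.$$

A unimodal density, folded modulo $q$, is bounded by its maximum plus $1/q$. Thus $u_l\bmod q$ has density at most $n^{-K}$. The $u_l$ are independent, so

$$\Pr(\text{bad})\le(2p+1)^2(2n^{1-K})^n.$$

Since $e^{\mu N}\le n^{Kn/2}$, the bad pairs contribute $o(1)$ to the last average in (11). Hence (11) is at least $N(c_\varphi-4\tau-o(1))$, uniformly in the chosen $x_0$. As $\tau$ is arbitrary,

$$\overline{I_W}\ge N(c_\varphi-o(1)).$$

For every $W$ we also have $0\le I_W\le\sum_i\langle d(\theta_i)\rangle\le N\max d$. Therefore, for large $n$,

$$\Pr_{W\ \mathrm{uniform}}\Big[I_W\ge N\Big(c_\varphi-\frac\delta2\Big)\Big]\ge\frac{\delta}{4\max d}.\tag{13}$$

### 4.3 Information for lossy couplings

With probability $1-o(1)$, all the entries of $E$ are at most $n$ in absolute value. We assume this whenever $W$ is lossy.

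Suppose that $|y|_\infty\le n^{K+2}$. Write $y=\lfloor y\rfloor+f$ with $f\in[0,1)^n$, and put $\hat f=\lfloor n^2f\rfloor/n^2$. Modulo $\mathbb Z^N$,

$$\frac{Wy}q\equiv\hat\theta+\frac{E\lfloor y\rfloor+W(f-\hat f)}q,\qquad\hat\theta=\frac{F\,(S\lfloor y\rfloor\bmod q)+W\hat f}q.$$

Each component of $E\lfloor y\rfloor/q$ is at most $n^{K+4}/q\le1/n$ in absolute value. The same bound $1/n$ holds for $W(f-\hat f)/q$. Hence

$$\mathrm{dist}\big([Wy/q]_i-\hat\theta_i,\ \mathbb Z\big)\le2/n\qquad\text{if }|y|_\infty\le n^{K+2}.\tag{14}$$

For the other values of $y$ we set $\hat\theta=0$. The vector $\hat\theta$ takes at most $q^\ell n^{2n}$ values, so by (9)

$$H(\hat\theta)\le4n\ln n=\Big(\frac{8\mu}K+o(1)\Big)N.\tag{15}$$

Let $\hat\theta_0$ be $\theta_0\bmod1$, rounded down to a multiple of $1/n$. Apply (5) with $\Lambda=(\hat\theta,\hat\theta_0)$, taking for $Q_\Lambda$ the unit Gaussian centred at $\varphi(\hat\theta_0\mathbf 1+\hat\theta)$.

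The function $\varphi$ is bounded and Lipschitz, and (14) holds with probability $1-o(1)$. So the divergence term is $o(N)$. Since $8\mu/K<\delta/2$, we conclude that

$$\Pr_{W\ \mathrm{lossy}}\big[I_W\le N\delta/2\big]=1-o(1).\tag{16}$$

Equations (13) and (16) use no complexity assumption.

## 5. Local non-linearity

We now realize the auxiliary channel with the transfer function

$$G(h)=h+\varphi(h^3).\tag{17}$$

It is odd and entire, and it does not depend on $N$. Take $C=b=1$ and $b_0=0$. Connect only $n+1$ of the inputs, through

$$h=qx_0\mathbf 1+u,\qquad u=\frac{n^{K+1}}{3q^3}\,Wx'.\tag{18}$$

We first check the strength of the non-linearity. Each $h_i$ is a centred Gaussian of standard deviation at least $q$. The cube of a standard Gaussian has a density, so the Riemann–Lebesgue lemma gives

$$\langle\varphi(h_i^3)^2\rangle=\int_0^1\varphi^2\,d\theta+o(1),\tag{19}$$

uniformly in $i$ and $W$.

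Next we compute the information. With choice (a) in (10),

$$h_i^3=\theta_i+3qx_0u_i^2+u_i^3.$$

The standard deviation of $u_i$ is at most $n^{K+3/2}/(3q^2)\le1/q$. Thus $G(h_i)$ differs from $qx_0+\varphi(\theta_i)$ by $O(1/q)$ in root mean square. By (4),

$$I=\mathcal I[qx_0\mathbf 1+\varphi(\theta)]+o(1).$$

Let $U$ be either $qx_0\mathbf 1+\varphi(\theta)$ or $\varphi(\theta)$. The component of $U+z$ orthogonal to $\mathbf 1$ is the same in the two cases. Call its information $\mathcal I_\perp$. Subadditivity of the entropy, with the Gaussian bound for the remaining component, gives

$$\mathcal I_\perp\le\mathcal I[U]\le\mathcal I_\perp+\tfrac12\ln\big(1+\langle|U|^2\rangle\big).$$

Therefore, for every $W$,

$$I=I_W+O(\ln n).\tag{20}$$

Suppose that an efficient algorithm computes $I/N$ within $c_\varphi/2-\delta$ on these networks. Given $W$, build the network (18) and test whether the estimate exceeds $c_\varphi/2$. By (16) and (20), a lossy matrix passes with probability $o(1)$. By (13) and (20), a uniform matrix passes with probability bounded away from zero. This contradicts the LWE assumption.

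It remains to choose $\varphi$. Let $\Phi$ be the standard Gaussian distribution function. The function $\epsilon\Phi^{-1}(\theta)$ on $(0,1)$ extends to an odd periodic function. It maps a uniform phase to a Gaussian of variance $\epsilon^2$, which carries the information $\frac12\ln(1+\epsilon^2)$.

Approximate this function in $L^2$ by sine polynomials $\varphi$ with rational coefficients and $\int\varphi^2<\epsilon^2$. By (4), $c_\varphi$ can be made arbitrarily close to $\frac12\ln(1+\epsilon^2)$. By (19), every unit has $\langle g_i^2\rangle\le\epsilon^2$ for large $n$. Since the margin $\delta$ is also arbitrarily small, we reach the main result.

**Result 3.** *Assume LWE. Let $\epsilon>0$ and $c<\frac14\ln(1+\epsilon^2)$. There is an odd trigonometric polynomial $\varphi$, depending only on $\epsilon$ and $c$, with the following property. No efficient algorithm, given $J$, computes $I/N$ within $c$ for all the networks with transfer function (17), $C=b=1$, $b_0=0$, and $\langle g_i^2\rangle\le\epsilon^2$ for every unit.*

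By Result 2, every constant $c>\frac14\ln(1+\epsilon^2)$ is achieved efficiently on the same networks. The threshold is therefore exact. We add three comments.

*A simple example.* For $G(h)=h-a\sin(2\pi h^3)$ we have $\int\varphi^2=a^2/2$ and $c_\varphi=a^2/4+o(a^2)$. This function already gives the limit $\epsilon^2/4$ to leading order. Near the origin it is the cubic transfer function of [1], up to terms in $h^9$.

*Relative errors.* Since $\delta$ is arbitrary in (13) and (16), the same test excludes, under LWE, an efficient approximation of $I$ within any constant factor.

*Input noise and invertible couplings.* We have $|G(h)-G(h')|=O(1+h^2+h'^2)\,|h-h'|$. Replace $J$ by $J+\eta$ and set $b_0=\eta^2$, with $\eta$ a sufficiently small inverse power of $N$. By (4), this changes $I$ by $o(1)$, and it also changes (19) by $o(1)$. At most $N$ values of $\eta$ make $J+\eta$ singular. So Result 3 also holds with an invertible $J$ and a positive, polynomially small, input noise.

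## 6. Generalization to non local cubic non-linearities

We turn to the homogeneous cubic terms of Section 7 of [1],

$$g_i(h)=\sum_{klm}g^i_{klm}h_kh_lh_m.\tag{21}$$

A polynomial is not periodic, so the periodicity must come from a symmetry of the noise. We arrange complex outputs on rings and use the input noise as a random gauge. The phase of a single link is then hidden, while the total phase around a ring can be read modulo $2\pi$. This is a Gaussian analogue of the randomization in [16].

### 6.1 The ring channel

Take $\varphi(\theta)=\sin2\pi\theta$, $\delta=c_\varphi/3$, and choice (b) in (10). Set

$$L=4nq^6,\qquad\kappa=\sqrt{nL}=2nq^3,\qquad w_i=x_0\Big(1+\frac{2\pi\mathrm i\,\theta_i}L\Big).$$

The product $x_0\theta_i=n^{K+1}[Wx']_i/q$ is a centred Gaussian of standard deviation at most $q$. In particular $w_i$ is a linear function of $x$.

For $i=1,\dots,N$ and $j\in\mathbb Z_L$, define

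$$Y_{ij}=\kappa\,w_i\,\psi_{ij}\,\psi^*_{i,j+1}+\zeta_{ij}.\tag{22}$$

Here the $\psi_{ij}$ and $\zeta_{ij}$ are independent complex noises, with independent standard Gaussian real and imaginary parts. The first term is a homogeneous cubic polynomial in $(x,\psi)$. Given $x$, the $N$ rings are independent.

Let $P_w$ be the law of one ring when $w_i=w$. The substitution $\psi_j\to e^{-2\pi\mathrm ij/L}\psi_j$ preserves the law of $\psi$ and multiplies each $\psi_j\psi^*_{j+1}$ by $e^{2\pi\mathrm i/L}$. Together with (3), this gives

$$P_w=P_{we^{2\pi\mathrm i/L}},\qquad D(P_w\|P_{w'})\le2nL^2|w-w'|^2.\tag{23}$$

### 6.2 Upper bound for lossy couplings

Round $x_0$ to the nearest multiple $\hat x_0$ of $1/(nL)$, so that $H(\hat x_0)=O(\ln n)$. Apply (5) with $\Lambda=(\hat\theta,\hat x_0)$ and

$$Q_\Lambda=\bigotimes_iP_{w_i'},\qquad w_i'=\hat x_0\,e^{2\pi\mathrm i\hat\theta_i/L}.$$

By (23), adding an integer to $\hat\theta_i$ does not change $P_{w_i'}$. In bounding the divergence we may therefore suppose that $|\theta_i-\hat\theta_i|$ equals

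$$\Delta_i=\mathrm{dist}(\theta_i-\hat\theta_i,\mathbb Z)\le\tfrac12.$$

The inequality $|e^{\mathrm it}-1-\mathrm it|\le2|t|^{5/4}$ holds for all real $t$. It gives

$$|w_i-w_i'|\le2|x_0|\Big|\frac{2\pi\theta_i}L\Big|^{5/4}+\frac{2\pi|x_0|\Delta_i}L+\frac1{nL}.$$

We have $x_0^2|\theta_i|^{5/2}=|x_0|^{-1/2}|x_0\theta_i|^{5/2}$. The two factors are independent, and $\langle|x_0|^{-1/2}\rangle$ is finite. Hence

$$\langle D(P_{w_i}\|P_{w_i'})\rangle=O\Big(\frac{nq^{5/2}}{\sqrt L}+n\langle x_0^2\Delta_i^2\rangle+\frac1n\Big).\tag{24}$$

The first term is $O(\sqrt{n/q})$. For the second, there are two cases.

- If $|y|_\infty\le n^{K+2}$, then $\Delta_i\le2/n$ by (14).
- Otherwise $|x_0|<|x'|_\infty/n$.

Since $\langle|x'|_\infty^2\rangle=O(\ln n)$, the second term is $O(n^{-1}\ln n)$. So (24) tends to zero uniformly in $i$. With (15), we obtain

$$I(x;Y)\le N\delta/2+o(N)\qquad\text{for lossy }W.\tag{25}$$

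### 6.3 Recovery of the phases

Now let $W$ be arbitrary. Estimate $\theta_i$ by $\tilde\theta_i=\frac1{2\pi}\arg\prod_jY_{ij}$. The phases of the $\psi_{ij}$ cancel in this product. The sign of $x_0$ cancels too, because $L$ is even. Modulo $2\pi$,

$$2\pi\tilde\theta_i\equiv L\arctan\frac{2\pi\theta_i}L+\sum_j\beta_{ij},\qquad\beta_{ij}=\arg\Big(1+\frac{\zeta_{ij}}{\kappa w_i\psi_{ij}\psi^*_{i,j+1}}\Big)\in(-\pi,\pi].$$

The first term differs from $2\pi\theta_i$ by $O(|\theta_i|^3/L^2)$. This tends to zero in probability, since $\theta_i/q$ is bounded in probability.

Given $x$ and $\psi$, the $\beta_{ij}$ are independent and symmetric. For complex $t$ and $0<a<2$,

$$\arg(1+t)^2\le\pi^2\min(1,|t|^2)\le\pi^2|t|^{2-a}.$$

Also $|w_i|\ge|x_0|$, and $\langle|\psi_{ij}|^{a-2}\rangle$ is finite. Therefore

$$\Big\langle\Big(\sum_j\beta_{ij}\Big)^2\,\Big|\,x\Big\rangle=O\big(L\,(\kappa|x_0|)^{a-2}\big)=O\Big(\frac{\kappa^a}n\,|x_0|^{a-2}\Big).$$

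Since $\kappa$ is bounded by a power of $n$, we can fix $a$ so small that $\kappa^a\le\sqrt n$ for large $n$. Then $\mathrm{dist}(\tilde\theta_i-\theta_i,\mathbb Z)\to0$ in probability, uniformly in $i$ and $W$. It follows that $\langle|\varphi(\tilde\theta)-\varphi(\theta)|^2\rangle=o(N)$. The data processing inequality and (4) give

$$I(x;Y)\ge\mathcal I[\varphi(\tilde\theta)]\ge I_W-o(N).\tag{26}$$

By (13), (25) and (26), an estimate of $I(x;Y)$ with error $o(N)$ separates the two ensembles with a constant advantage.

### 6.4 Embedding in a weakly non-linear network

We spread each output over many weak units. Take a network of size $N'=2NLm^2$, where $m$ is a large power of $n$. Put $\eta=N'^{-2}$ and

$$J=\eta,\qquad b_0=\eta^2,\qquad b=1,\qquad C=\mathrm{diag}(1,\dots,1,0,\dots,0),$$

with $n+1$ entries of $C$ equal to 1.

For the first $n+1$ units, $h_k/\eta=x_k+\nu_k$. For the other units, the variables $h_k/\eta^2=\nu_k/\eta$ are independent standard Gaussians. We use $2NL$ of the latter as the real and imaginary parts of $\psi$.

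Let $T(x,\psi)\in\mathbb R^{2NL}$ collect the real and imaginary parts of the cubic terms in (22). For large $n$,

$$\Pi=\langle|T|^2\rangle=4\kappa^2L\sum_i\langle|w_i|^2\rangle\le8nL^2N.$$

Let $g$ consist of $m^2$ copies of $T(x+\nu,\psi)/m$. As a function of $h$, it has the form (21).

Observing $m^2$ copies of $T(x,\psi)/m$ in independent unit noise is equivalent to observing $Y$. Since $T$ is linear in $x$, the vector $h+g(h)$ differs from these copies by at most $\eta(\sqrt{2N'}+\sqrt\Pi)$ in root mean square. We take $m$ so large that $\Pi\le N'$. Then (4) gives

$$I=I(x;Y)+o(1).$$

This remains true when $\pi$ is rounded to $O(\ln n)$ digits in the coefficients, again by (4).

The strength of this network satisfies $N'\epsilon^2=\langle|g|^2\rangle\le2\Pi$, so $\epsilon^2\le8nL/m^2$. For any fixed $\alpha>0$,

$$N'\epsilon^{2+\alpha}\le16\,nL^2N\Big(\frac{8nL}{m^2}\Big)^{\alpha/2}.$$

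The right side tends to zero if $m$ is a sufficiently large power of $n$, and the network still has polynomial size. An efficient algorithm with error $O(N'\epsilon^{2+\alpha})$ would thus separate the two ensembles.

**Result 4.** *Assume LWE, and fix $\alpha>0$, $c>0$ and $\epsilon_0>0$. No efficient algorithm computes the information per unit within $c\,\epsilon^{2+\alpha}$ for all the networks (1) with a non local cubic non-linearity (21) of strength $\epsilon\le\epsilon_0$.*

For a cubic term, each fixed order of the diagrammatic series is a sum of Wick contractions that can be evaluated in polynomial time. So, under LWE, no fixed order has a remainder $O(\epsilon^{2+\alpha})$ per unit uniformly on this class. The first order already has a remainder $O(\epsilon^2)$, by Result 1.

## 7. Final remarks

We have determined how much efficient computation can extract from the hypothesis that the non-linear term is small compared with the output noise. For small $\epsilon$, the worst case error per unit is about $\epsilon^2/2$ for the first order formula and $\epsilon^2/4$ for formula (8). Under LWE, no efficient method does better than (8), whether it uses diagrams, resummations or simulations.

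The lower bounds are conditional on LWE, and they concern the worst case. They do not prevent higher orders from being accurate for a given network. Both constructions use non-linear terms of small amplitude but large slope.

Two questions remain open. For non local cubic terms we have found the optimal exponent, but not the optimal constant. For monotonic transfer functions such as $\tanh$, and for the local cubic term, we prove no computational lower bound, and a better efficient approximation may exist.
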